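\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multivariate spline recovery from a polynomial approximation\\ of optimal degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a multivariate spline on an unknown mesh from its projection onto algebraic polynomials. In every dimension, if each cube of side $h$ meets a bounded number of cells, then the projection of degree $C/h$ determines the spline. This order is optimal: for a mesh of size $h$, it uses a bounded number of moments per cell. We assume no separation, angle condition, smoothness or boundary data, and the cells may be curved. The inversion is stable, uniformly in the number of cells, and a grid-free iteration performs it at a geometric rate. For continuous piecewise linear functions on unknown shape-regular meshes, we show that the projection is nearly an isometry. The iteration then attains the minimax uniform error under Gaussian noise.
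\end{abstract}

\noindent\textbf{Keywords:} Super-resolution; Multivariate splines; Inverse moment problem; Finite elements; Spectral gap.

\section{Introduction}

\subsection{Spline recovery in several variables}

A spectral method returns a polynomial, although the function it approximates is often only piecewise smooth. Bendory, Dekel and Feuer \cite{BDF} and De Castro and Mijoule \cite{DCM} proposed to repair this by post-processing. They recover a univariate spline with unknown knots from a polynomial projection, which is exact in \cite{BDF} and noisy in \cite{DCM}. The knots must be simple and separated, and the boundary values must be known. The spline is differentiated until it becomes a sum of Dirac masses, to which the theory of \cite{CFG} applies.

The applications that motivate \cite{DCM}, such as Galerkin methods and shape optimization, mostly involve several variables. There the unknown is a mesh. The derivatives of the spline are carried by faces with unknown directions, and the reduction to Dirac masses is lost. The first question is whether a polynomial of small degree determines the spline at all. A mesh of size $h$ in dimension $D$ has about $h^{-D}$ cells, and the polynomials of degree $n$ have about $n^D$ coefficients. Hence one needs $n\gtrsim 1/h$. Algebraic methods for polytopes use a degree proportional to the number of vertices, which is $h^{-D}$ here.

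We prove that degree $C/h$ is enough (Theorem \ref{thm:main}). The only assumption is a bound on the number of cells in each cube of side $h$. Cells may be arbitrarily small or thin, and jumps may be arbitrarily weak. For piecewise linear finite elements on unknown meshes, the inversion is Lipschitz in $L^2$ and in $L^\infty$ (Theorem \ref{thm:fem}). Finally, we give a reconstruction algorithm that only solves local problems of bounded size (Theorem \ref{thm:alg}).

\subsection{Local complexity and spectral gaps}

In one variable, uniqueness is classical. A nonzero function orthogonal to the polynomials of degree $n$ changes sign more than $n$ times, as one sees by testing it against a polynomial with the same signs. The trigonometric version is the Sturm--Hurwitz theorem, see \cite{EN}. In the plane, a polynomial that changes sign across an edge vanishes on the whole line through that edge. Its degree is therefore at least the number of such lines, which is typically of order $h^{-2}$. One could use a smooth test function and then approximate it by a polynomial. But the approximation error cannot be neglected, because the difference of two splines may consist of thin slivers whose contributions nearly cancel.

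We need a linear inequality that survives all these degenerations, and Lemma \ref{lem:local} provides it. For a function of bounded complexity, all test functions of a certain fixed regularity are dominated by finitely many test functions that are as smooth as we wish. To prove it, we count sign changes of the one-dimensional projections of the function cut off by a cube, and we then average over the position of the cube. The extra smoothness makes the approximation error a small multiple of the quantity being estimated, so that it can be absorbed.

\subsection{Previous works}

Polygons were reconstructed from moments by Prony's method in \cite{MVKW}. Gravin, Lasserre, Pasechnik and Robins \cite{GLPR} recover a convex polytope with $V$ vertices and a polynomial density from moments in a few generic directions, of order up to a multiple of $V$. The algebraic relations between the moments of polytopes are studied in \cite{KSS}, and domains with an algebraic boundary in \cite{BGY,LP}. These methods are global and do not exploit the spatial distribution of the cells. Approximate recovery of bivariate piecewise smooth functions from Fourier data is considered in \cite{LYB}. The principle that a signal should be recoverable at its rate of innovation comes from \cite{VMB}.

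Alberti, Arroyo and Santacesaria \cite{AAS} prove stability from finitely many measurements on compact subsets of finite-dimensional manifolds, with a number of measurements and constants that depend on the manifold. Inverse Lipschitz bounds for half-planes observed through cell averages appear in \cite{CDMS}. Bernstein estimates involving differences of bivariate splines on non-nested partitions are due to Lind and Petrushev \cite{LiP}. To our knowledge, recovery from degree $O(1/h)$ was not known even for piecewise constant functions on an unknown planar triangulation.

Some of our tools have known relatives. Lemma \ref{lem:dom} is a form of Taylor domination in the sense of \cite{BY}. The use of o-minimality to bound the oscillations of a parametric integral appears in \cite{BGZZ}. Our iteration follows the pattern of the algorithms for irregular sampling in \cite{FG}, with nonlinear local fits.

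\section{General model and notation}

Let $D\ge1$, $I=[-1,1]^D$ and $Q_s=[-s,s]^D$. Cubes are closed and axis-parallel. We write $\Pi_n$ for the orthogonal projection of $L^2(I)$ onto the polynomials of total degree at most $n$. Functions on $I$ are extended by zero, and functions equal almost everywhere are identified.

\begin{defn}[Splines]
A \emph{flat piece} of degree $d$ is a function $p\ind_S$, where $p$ is a polynomial of degree at most $d$ and $S$ is an intersection of at most $2D$ half-spaces. A \emph{curved piece} of degree $d$ is a locally bounded function on $\R^D$ whose graph is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$.

For $0<h\le2$, the class $\Sigma_h(k,d)$ consists of the functions that vanish outside $I$ and agree, on each cube of side $h$, with a sum of at most $k$ flat pieces of degree $d$. The class $\Sigma^{c}_h(k,d)$ is defined likewise with curved pieces.
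\end{defn}

The flat class contains every piecewise polynomial of degree $d$ on a mesh of simplices or boxes, conforming or not, such that each cube of side $h$ meets at most $k$ cells. The curved class covers cells with algebraic faces and isoparametric elements.

\subsection{A weak norm at the scale of the mesh}

Set $R=6/h\ge3$ and $y=Rx$. In the variable $y$, the domain is $Q_R$ and cubes of side $h$ become translates of $Q_3$. We work in this variable, except that the norms of $L^1(\cdot)$ and $L^2(I)$ in the theorems refer to $x$. For an integer $K\ge0$ and a bounded function $u$, put
\[
\ip u\varphi=\int u\varphi\dd y,\qquad
\|\varphi\|_K=\sum_{|\beta|\le K}\int|\partial^\beta\varphi|\dd y,\qquad
\|u\|_{-K}=\sup_{\|\varphi\|_K\le1}|\ip u\varphi|.
\]
Thus $\|u\|_{-K}\le\|u\|_\infty$ controls all smooth local averages of $u$, uniformly in their position.

\subsection{Contribution}

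\begin{thm}\label{thm:main}
Let $k\ge1$ and $d\ge0$. There are $C_0$, $A_0$ and $K$, depending only on $D,k,d$, with the following property. Let $0<h\le 2$ and $n\ge C_0/h$. Let $f,g$ both belong to $\Sigma_h(k,d)$ or both to $\Sigma_h^c(k,d)$, and set $\delta=\|\Pi_n(f-g)\|_{L^\infty(I)}$.
\begin{enumerate}[(i)]
\item Uniqueness and weak stability: $\|f-g\|_{-K}\le A_0\delta$. In particular, $\Pi_nf=\Pi_ng$ implies $f=g$.
\item Local control: if $|f|,|g|\le B$, then for every cube $Q$ of side $h$,
\[
h^{-D}\|f-g\|_{L^1(Q)}\le A_0\,B^{1-\theta}\delta^{\theta},\qquad\theta=\frac1{K+1}.
\]
\end{enumerate}
In the flat case one can take $C_0\le\nu^a$, $K\le a\nu$ and $A_0\le\nu^{a\nu}$, where $\nu=1+k(d+1)$ and $a$ depends only on $D$.
\end{thm}

\begin{rem}[Optimality]
Let $k\ge3$ and cut $I$ into $s=\lfloor2(k-2)/h\rfloor$ equal slabs orthogonal to the first axis. The functions of $x_1$ that are polynomial of degree at most $d$ on each slab form a space of dimension $s(d+1)$ inside $\Sigma_h(k,d)$. On this space, $\Pi_nf=0$ amounts to $n+1$ linear conditions. Uniqueness therefore requires
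\[
n+1\ge(d+1)\lfloor2(k-2)/h\rfloor .
\]
So the order $1/h$ is optimal, and the best $C_0$ is between linear and polynomial in $\nu$. We do not determine the best exponent. The polynomial bound already shows that a geometric refinement of the mesh around a point, down to size $h_{\min}$, costs only a power of $\log(h/h_{\min})$.
\end{rem}

\begin{rem}[Large discontinuities]
Consider a ball of radius $\rho h$, $\rho\le1$. Suppose that on this ball $f$ consists of two polynomials of degree at most $d$, separated by a hyperplane through the center, with jump $\mu$ at the center. Suppose also that $g$ is a single polynomial of degree at most $d$ on the ball. Choose smooth functions $\varphi_\pm$, supported in the two half-balls, that reproduce the value at the center of such polynomials. Testing (i) with $\varphi_+-\varphi_-$ gives $|\mu|\le C\rho^{-K}\delta$, where $C=C(D,k,d)$. Hence $g$ has a break near every large jump of $f$.
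\end{rem}

The proof uses four lemmas, which treat the flat and curved cases together. Let $\mathcal U$ be the set of restrictions to $Q_3$ of sums of at most $2k$ pieces or their negatives. For $u\in\mathcal U$ and $r\in Q_1$, define
\[
v_r(y)=u(r+y)\ind_{Q_2}(y),\qquad F_\alpha(r)=\int v_r(y)\,y^\alpha\dd y .
\]
The \emph{projection} of a function $v$ along a unit vector $e$ is the density $v^e$ of the image of $v\dd y$ under $y\mapsto e\cdot y$. The \emph{$J$-grid} is the subdivision of $Q_1$ into $J^D$ equal cubes. In this section and in Appendices \ref{app:structure} and \ref{app:poly}, constants $C$ depend only on $D$.

\begin{lem}\label{lem:structure}
There are integers $N\ge2$ and $J\ge1$, depending only on $D,k,d$, such that every $u\in\mathcal U$ has the following properties.
\begin{enumerate}[(a)]
\item Along each axis-parallel line, $u$ is piecewise monotone with at most $N$ pieces.
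\item For each $r\in Q_1$, every projection of $v_r$ changes sign at most $N$ times.
\item Given a probability density $w_E$ supported in $E$ for each cube $E$ of the $J$-grid, there is $r\in Q_1$ with
\[
\max_{|\alpha|\le N}|F_\alpha(r)|\le(N+1)^D\max_{|\alpha|\le N,\,E}\Big|\int F_\alpha w_E\Big| .
\]
\end{enumerate}
In the flat case, $N\le C\nu$ and $J\le N^C$.
\end{lem}

The proof is in Appendix \ref{app:structure}. We now fix
\[
K=N+D+1,\qquad L=K+N .
\]
The letter $A$ denotes quantities that depend only on $D,k,d$ and that, in the flat case, are at most $N^{CN}$. Its value may change from line to line. For instance $C^L$, $L!$ and $(JL)^L$ are of this type.

\begin{lem}\label{lem:dom}
Let $v$ be bounded and supported in $Q_2$, and assume that each projection of $v$ changes sign at most $N$ times. Then, for all $\varphi$,
\[
|\ip v\varphi|\le A\|\varphi\|_K\max_{|\alpha|\le N}|\ip v{y^\alpha}| .
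\]
\end{lem}

\begin{proof}
Let $M$ be the maximum on the right and fix a unit vector $e$. Choose $s_1,\dots,s_m\in[-2\sqrt D,2\sqrt D]$, with $m\le N$, such that $v^e\pi_m$ has constant sign, where $\pi_l(s)=\prod_{i\le l}(s-s_i)$. Expanding $\pi_l(e\cdot y)$ in monomials gives
\[
\Big|\int v^e\pi_l\Big|\le(3\sqrt D)^lM,\qquad 0\le l\le m .
\]
Newton's interpolation formula reads
\[
\exp(-its)=\sum_{l<m}c_l\pi_l(s)+c_m(s)\pi_m(s).
\]
By the Hermite--Genocchi formula, the divided differences satisfy $|c_l|\le|t|^l/l!$ and $|c_m(s)|\le|t|^m/m!$. Since $\int|v^e\pi_m|=|\int v^e\pi_m|$, we obtain
\[
|\hat v(te)|\le M\sum_{l\le m}\frac{(3\sqrt D|t|)^l}{l!}\le CM(1+|t|)^N .
\]
On the other hand, $|\hat\varphi(\xi)|\le C^K(1+|\xi|)^{-K}\|\varphi\|_K$. As $K-N=D+1$, Parseval's formula gives the result.
\end{proof}

\begin{lem}[Local inequality]\label{lem:local}
There is a family $\Psi$ of at most $A$ piecewise polynomial functions supported in $Q_3$, with $\|\psi\|_L\le A$ for all $\psi\in\Psi$, such that
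\[
|\ip u\varphi|\le A\|\varphi\|_K\max_{\psi\in\Psi}|\ip u\psi|
\]
for all $u\in\mathcal U$ and all $\varphi$ supported in $Q_1$.
\end{lem}

\begin{proof}
For each cube $E$ of the $J$-grid, let $w_E$ be the tensor product B-spline of order $L+2$ with uniform knots, support $E$ and integral $1$. Each of its univariate factors is a convolution of $L+2$ uniform densities on intervals of length $2/(J(L+2))$. Hence $\int|\partial^\beta w_E|\le(J(L+2))^{|\beta|}$ for $|\beta|\le L$. Let $\Psi$ consist of the functions
\[
\psi_{\alpha,E}=(y^\alpha\ind_{Q_2})*w_E,\qquad|\alpha|\le N .
\]
They have the required support and norm, and $\ip u{\psi_{\alpha,E}}=\int F_\alpha w_E$.

For every $r\in Q_1$, the function $\varphi(r+\cdot)$ is supported in $Q_2$. By Lemma \ref{lem:structure}(b) and Lemma \ref{lem:dom},
\[
|\ip u\varphi|=|\ip{v_r}{\varphi(r+\cdot)}|\le A\|\varphi\|_K\max_{|\alpha|\le N}|F_\alpha(r)| .
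\]
The left side does not depend on $r$, so we may take the point given by Lemma \ref{lem:structure}(c).
\end{proof}

We now glue these local inequalities. Let $\chi$ be the convolution of $\ind_{Q_{1/2}}$ with the B-spline density of order $L+2$ on $Q_{1/4}$. For $j\in\Z^D$, write $\chi_j=\chi(\cdot-j)$ and $\psi_j=\psi(\cdot-j)$. The $\chi_j$ are supported in $j+Q_{3/4}$, they form a partition of unity, and $\sum_j\|\chi_j\varphi\|_K\le A\|\varphi\|_K$. Let $u_j$ be uniformly bounded functions with $u_j(j+\cdot)\in\mathcal U$. Applying Lemma \ref{lem:local} to each $\chi_j\varphi$ yields
\begin{equation}\label{eq:glue}
\Big\|\sum_j\chi_ju_j\Big\|_{-K}\le A_1\sup_{j}\max_{\psi\in\Psi}|\ip{u_j}{\psi_j}| ,
\end{equation}
with a constant $A_1\geq 1$ of type $A$. Let $\Lambda=\{j\in\Z^D:|j|_\infty\le R+1\}$, so that $\sum_{j\in\Lambda}\chi_j=1$ on $Q_R$.

\begin{lem}\label{lem:poly}
There is a constant $A_2$ of type $A$ with the following property. Let $\Omega\ge K$ and $n_0=\lceil45DR\Omega\rceil$. For all $j\in\Lambda$ and $\psi\in\Psi$, there is a polynomial $q_{j,\psi}$ of degree at most $n_0$ such that
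\[
|\ip u{\psi_j-q_{j,\psi}}|\le A_2\Omega^{-N}\|u\|_{-K}
\]
for all bounded $u$ supported in $Q_{2R}$. Moreover, $\int_{Q_R}|q_{j,\psi}|\dd y\le A$ and $|q_{j,\psi}|\le A$ on $Q_R$.
\end{lem}

The proof is in Appendix \ref{app:poly}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix, for the rest of the paper,
\begin{equation}\label{eq:Omega}
\Omega=\max\{K,(4A_1A_2)^{1/N}\},\qquad C_0=272D\Omega .
\end{equation}
Then $n_0\le C_0/h$. In the flat case $\Omega\le N^C$, which gives the bound on $C_0$.

Put $u=f-g=\sum_{j\in\Lambda}\chi_ju$. By \eqref{eq:glue} and Lemma \ref{lem:poly},
\[
\|u\|_{-K}\le A_1\max_{j\in\Lambda,\,\psi}|\ip u{q_{j,\psi}}|+\tfrac14\|u\|_{-K}.
\]
The norm is finite because $u$ is bounded. Since $n\ge n_0$, we have $|\ip u{q_{j,\psi}}|=|\int_{Q_R}(\Pi_nu)\,q_{j,\psi}\dd y|\le A\delta$. This proves (i).

For (ii), let $w_s$ be the B-spline density of order $L+2$ on $Q_s$, with $0<s\le1$. Then $\|u*w_s\|_\infty\le As^{-K}\|u\|_{-K}$. By Lemma \ref{lem:structure}(a), the variation of $u$ along axis-parallel lines in any translate of $Q_3$ is at most $AB$. Hence $\int_{z+Q_1}|u-u*w_s|\dd y\le ABs$ for every $z$. The choice $s=(\|u\|_{-K}/2B)^\theta$, together with (i), gives (ii).
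\end{proof}

\begin{rem}[Fourier and Chebyshev data]
The curved case of Lemma \ref{lem:structure} holds for any globally subanalytic family of bounded functions. Let $u$ be bounded on $\R^D$, with all its restrictions $u(j+\cdot)|_{Q_3}$ in such a family. By \eqref{eq:glue} and estimate \eqref{eq:band} below, $u=0$ as soon as $\hat u$ vanishes near $Q_\Omega$. This is a uniqueness theorem for Fourier data.

It applies to $u(y)=(f-g)(\cos(y_1/R),\dots,\cos(y_D/R))$, whose Fourier coefficients are the Chebyshev moments of $f-g$. Thus Chebyshev moments of degree $O(1/h)$ determine the spline when cubes are measured in the distance $|\arccos s-\arccos t|$ of \cite{BDF,DCM}. This allows finer meshes near the boundary.
\end{rem}

\section{Spline reconstruction}

\subsection{Finite elements on unknown meshes}

Fix $\kappa\ge1$. A \emph{regular mesh} is a finite family of simplices in $I$, any two of which are disjoint or meet in a common face. Each simplex must have diameter at most $\kappa h$ and contain a ball of radius $h/\kappa$. Let $V_h(\kappa)$ be the set of functions that are continuous and piecewise affine on some regular mesh covering $I$. The mesh depends on the function, so this is not a linear space. By comparing volumes, $V_h(\kappa)\subset\Sigma_h(k,1)$ with $k=k(D,\kappa)$.

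We also need a local version. Let $V^j$ be the set of functions on $j+Q_3$ that vanish outside $Q_R$ and are continuous and piecewise affine on a regular mesh covering $(j+Q_3)\cap Q_R$. In this section and in Appendix \ref{app:fem}, constants $C$ and $c$ may depend on $D$ and $\kappa$.

\begin{thm}\label{thm:fem}
Let $f,g\in V_h(\kappa)$.
\begin{enumerate}[(i)]
\item Uniform control: if $n\ge C_0/h$, then $\|f-g\|_{L^\infty(I)}\le C\|\Pi_n(f-g)\|_{L^\infty(I)}$.
\item Near isometry: for all $n\ge1$,
\[
\Big(1-\frac C{nh}\Big)\|f-g\|_{L^2(I)}^2\le\|\Pi_n(f-g)\|_{L^2(I)}^2\le\|f-g\|_{L^2(I)}^2 .
\]
\end{enumerate}
\end{thm}

The two meshes are unrelated, and their common refinement may contain arbitrarily thin cells. The following lemma, proved in Appendix \ref{app:fem}, shows that $f-g$ cannot concentrate on these cells.

\begin{lem}\label{lem:fem}
Let $f,g\in V^j$ and $u=f-g$. Then
\[
\sup_{j+Q_{3/4}}|u|\le C\sup\big\{|\ip u\varphi|:\ \operatorname{supp}\varphi\subset j+Q_1,\ \|\varphi\|_K\le1\big\}.
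\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:fem}]
Let $u=f-g$. Lemma \ref{lem:fem} gives $\|u\|_\infty\le C\|u\|_{-K}$, so (i) follows from Theorem \ref{thm:main}.

Let $M_j=\sup_{j+Q_{3/4}}|u|$. Since $K>D$, we have $\|\varphi\|_\infty\le C\|\varphi\|_K$, and Lemma \ref{lem:fem} gives $\sum_jM_j^2\le C\int u^2\dd y$. The variation of $u$ along axis-parallel lines in $j+Q_{3/4}$ is at most $CM_j$. For $0<t\le1/4$, it follows that
\[
\int|u(y+te_i)-u(y)|^2\dd y\le\sum_j2M_j\cdot CtM_j\le Ct\int u^2\dd y .
\]
The final bound is trivial for $t>1/4$. In the variable $x$, a translation by at most $1/n$ along an axis therefore changes $u$ by at most $\omega=C(nh)^{-1/2}\|u\|_{L^2(I)}$ in $L^2$.

Let $\bar u(x)$ be the average of $u$ over $x+[0,1/n]^D$. Then $\|u-\bar u\|_2\le C\omega$ and $\|\nabla\bar u\|_2\le Cn\omega$. Expansion in Legendre polynomials gives $\|\bar u-\Pi_n\bar u\|_{L^2(I)}\le Cn^{-1}\|\nabla\bar u\|_{L^2(I)}$. Hence $\|u-\Pi_nu\|_{L^2(I)}\le C\omega$, and (ii) follows from Pythagoras' theorem.
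\end{proof}

\begin{rem}
Theorem \ref{thm:fem} fails for continuous piecewise quadratics. In one variable, take $f=(t^2-x^2)\ind_{\{x>-t\}}$ and $g=(t^2-x^2)\ind_{\{x>t\}}$. For fixed $n$ and $t\to0$, we have $\Pi_n(f-g)=O(t^3)$, whereas $\|f-g\|_\infty=t^2$ and $\|f-g\|_2\asymp t^{5/2}$. This is why the linear estimate of Theorem \ref{thm:main} is stated in a weak norm.
\end{rem}

\subsection{Observation of a random perturbation}

Suppose that we are given a polynomial approximation $P$ of a spline $f$. Its quality will be measured by
\[
\delta(P)=\max_{j\in\Lambda,\,\psi\in\Psi}\Big|\int_{Q_R}(P-f)\,q_{j,\psi}\dd y\Big| .
\]
Only the moments of $P-f$ of degree at most $n_0$ enter this quantity, and $\delta(P)\le A\|P-\Pi_nf\|_{L^\infty(I)}$ for every $n\ge n_0$. We shall also consider random errors.

\begin{Assumption}\label{ass:noise}
For some $n\ge C_0/h$, the coefficients of $P-\Pi_nf$ in an orthonormal basis of the polynomials of degree at most $n$ in $L^2(I)$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\deg P\le n$.
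\end{Assumption}

Under this assumption, each integral in $\delta(P)$ is a centered Gaussian variable. By Lemma \ref{lem:poly}, its variance is $\sigma^2R^D\int_{Q_R}q_{j,\psi}^2\dd y\le A\sigma^2h^{-D}$. There are at most $Ah^{-D}$ such integrals. A union bound shows that, for every $\eta>0$, with probability at least $1-(h/4)^\eta$,
\begin{equation}\label{eq:noise}
\delta(P)\le A\,\sigma h^{-D/2}\big[(1+\eta)\log(4/h)\big]^{1/2}.
\end{equation}

\subsection{Algorithm and main theorem}

For $j\in\Lambda$, let $\mathcal L_j$ be the set of restrictions to $j+Q_3$ of sums of at most $k$ pieces, or any subset of it known to contain the restriction of $f$. For finite elements we take $\mathcal L_j=V^j$.

\begin{alg}[Spline recovery by local fits]\label{alg}
The input is a polynomial $P$ and a tolerance $\tau>0$. Set $f_0=0$ and, for $t=0,1,\dots$, repeat the following steps.
\begin{enumerate}
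\item For $j\in\Lambda$ and $\psi\in\Psi$, compute
$\displaystyle z_{j,\psi}=\int_{Q_R}Pq_{j,\psi}\dd y+\ip{f_t}{\psi_j-q_{j,\psi}}$.
\item For each $j\in\Lambda$, find $g_j\in\mathcal L_j$ that minimizes $\max_\psi|\ip{g_j}{\psi_j}-z_{j,\psi}|$ up to an error $\tau$.
\item Set $f_{t+1}=\sum_{j\in\Lambda}\chi_jg_j$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:alg}
Let $f$ belong to $\Sigma_h(k,d)$ or $\Sigma^c_h(k,d)$. For all $t\geq1$, any output of Algorithm \ref{alg} has the following properties.
\begin{enumerate}[(i)]
\item Geometric convergence: $\|f_t-f\|_{-K}\le2^{-t}\|f\|_\infty+A(\delta(P)+\tau)$.
\item Uniform recovery: if $f\in V_h(\kappa)$ and $\mathcal L_j=V^j$, then
\[
\|f_t-f\|_{L^\infty(I)}\le C\big(2^{-t}\|f\|_\infty+\delta(P)+\tau\big).
\]
Under Assumption \ref{ass:noise}, with probability at least $1-(h/4)^\eta$, the right side is at most
\[
C\Big(2^{-t}\|f\|_\infty+\tau+\sigma h^{-D/2}\big[(1+\eta)\log(4/h)\big]^{1/2}\Big).
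\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\varepsilon_t=\|f_t-f\|_{-K}$, so that $\varepsilon_0\le\|f\|_\infty$. The function $f_t$ is bounded and supported in $Q_{R+2}\subset Q_{2R}$, and
\[
z_{j,\psi}-\ip f{\psi_j}=\int_{Q_R}(P-f)q_{j,\psi}\dd y+\ip{f_t-f}{\psi_j-q_{j,\psi}} .
\]
By Lemma \ref{lem:poly} and \eqref{eq:Omega}, this is at most $\delta(P)+\varepsilon_t/(4A_1)$ in absolute value. The restriction of $f$ is a competitor in Step 2. Therefore
\begin{equation}\label{eq:fit}
\max_{j,\psi}|\ip{g_j-f}{\psi_j}|\le2\delta(P)+\tau+\frac{\varepsilon_t}{2A_1}.
\end{equation}
Since $f_{t+1}-f=\sum_{j\in\Lambda}\chi_j(g_j-f)$, inequality \eqref{eq:glue} gives
\[
\varepsilon_{t+1}\le\tfrac12\varepsilon_t+A_1(2\delta(P)+\tau),
\]
which proves (i).

For finite elements, Lemmas \ref{lem:fem} and \ref{lem:local} bound $|g_j-f|$ on the support of $\chi_j$ by $C$ times the left side of \eqref{eq:fit}. With (i) and \eqref{eq:noise}, this proves (ii).
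\end{proof}

If $|f|\le B$ and one imposes $|g_j|\le B$, the mollification argument of Theorem \ref{thm:main}(ii) turns (i) into an $L^1$ bound. In particular, for exact data and $\tau=\tau_t=4^{-t}$, the same recursion gives geometric convergence to $f$ in $L^1$.

\begin{rem}[Statistical optimality]
The noise term in (ii) cannot be improved, even if the mesh is known. A regular mesh carries about $h^{-D}$ hat functions with disjoint supports, each of $L^2$ norm about $h^{D/2}$. Estimating their coefficients is at least as hard as estimating about $h^{-D}$ independent Gaussian means with standard deviation $c\sigma h^{-D/2}$. The largest error is then of order at least $\sigma h^{-D/2}(\log(1/h))^{1/2}$.

The same holds in mean square. Take $n\asymp1/h$ with $C/(nh)\le1/2$ in Theorem \ref{thm:fem}(ii). Any $\hat f\in V_h(\kappa)$ whose projection fits $P$ in $L^2$ at least as well as $\Pi_nf$ satisfies $\|\hat f-f\|_2^2\le8\|P-\Pi_nf\|_2^2$. The expectation of this bound is $O(\sigma^2h^{-D})$, which is the order of the risk for a known mesh.
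\end{rem}

\begin{rem}[Cost]
Consider flat splines or finite elements, with $D,k,d$ fixed. The polynomials $q_{j,\psi}$ do not depend on the data and are computed once. Step 1 needs the moments of degree $O(1/h)$ of $O(h^{-D})$ polynomial pieces on polytopes. Step 2 consists of $O(h^{-D})$ independent problems. They are semialgebraic, because the $\psi$ are piecewise polynomial on boxes, and their size does not depend on $h$. By quantifier elimination \cite{BPR}, each takes a bounded number of arithmetic operations, comparisons and root extractions. An iteration thus costs polynomially many real operations in $1/h$. The local problems are not convex and the constants are large, so we make no claim of practical efficiency.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem:structure}}\label{app:structure}

\subsection*{Flat pieces}

We start with a standard observation. Consider a polytope in $\R^m$ that depends on a parameter $r$ ranging over a convex set. Assume that its face lattice is constant and that its vertices are affine functions of $r$. The simplices of its barycentric subdivision then have vertices affine in $r$ and constant orientation. Consequently, the integral over the polytope of a polynomial of degree $l$ in the point and the parameter is a polynomial in $r$ of degree at most $l+m$.

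Along a line, $u$ has at most $4k$ breakpoints and is polynomial of degree at most $d$ between them. This gives (a).

The function $v_r$ is a sum of at most $2k$ polynomials of degree at most $d$, each restricted to a polytope defined by at most $4D$ inequalities. These polytopes have at most $Ck$ vertices in total. Apply the observation to their slices $\{e\cdot y=s\}$. It shows that $v_r^e$ is a polynomial of degree at most $d+D-1$ between consecutive projections of vertices. Hence (a) and (b) hold with an integer $N\le C\nu$, which we take at least $\max(2,k,d+D)$.

For (c), write one of these polytopes as $\{y:a_i\cdot y\le b_i(r),\ i\le4D\}$, where the $b_i$ are affine in $r$. Each choice of $D$ independent normals defines a candidate vertex $v(r)$, affine in $r$. The face lattice is determined by the signs of the affine functions $a_i\cdot v(r)-b_i(r)$. The nonconstant ones, over all pieces, vanish on at most $Ck$ hyperplanes. On a cube that avoids these hyperplanes, all the $F_\alpha$ with $|\alpha|\le N$ are polynomials of degree at most $N+d+D\le2N$.

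A hyperplane meets at most $CJ_1^{D-1}$ cubes of the $J_1$-grid. For a suitable $J_1\le Ck$, some cube $E_1$ of this grid therefore avoids all the hyperplanes. Choose $\alpha$ and $r$ that maximize $|F_\alpha(r)|$ over $|\alpha|\le N$ and $r\in E_1$. By Markov's inequality, $|\partial_iF_\alpha|\le4N^2J_1|F_\alpha(r)|$ on $E_1$. Put $J=16DN^2J_1$, and let $E\subset E_1$ be a cube of the $J$-grid that contains $r$. On $E$ we have $|F_\alpha-F_\alpha(r)|\le|F_\alpha(r)|/2$. Thus $|F_\alpha(r)|\le2|\int F_\alpha w_E|$, which proves (c).

\subsection*{Curved pieces}

The set $\mathcal U$ is a semialgebraic family, parametrized by the coefficients of the defining polynomials. We only use that it is a globally subanalytic family of bounded functions, together with two published facts.

\begin{itemize}
\item If $H(\lambda,y)$ is globally subanalytic and integrable in $y$ for each $\lambda$, then $\lambda\mapsto\int H(\lambda,y)\dd y$ is definable in the structure $\R_{\mathrm{an},\exp}$ \cite{CLR,CM}.
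\item This structure is o-minimal \cite{DM}. In particular, in a definable family of subsets of a line, the number of connected components is bounded. In a definable family of univariate functions, the number of intervals of monotonicity is bounded \cite{D}.
\end{itemize}

The second fact gives (a). The projections of $v_r$ are the functions
\[
s\mapsto\int_{\R^{D-1}}v_r(O(s,y'))\dd y',
\]
where $O$ is an orthogonal matrix. They form a definable family with parameters $(u,r,O)$, and (b) follows. This fixes $N$.

The $F_\alpha$ with $|\alpha|\le N$ are definable in $(u,r)$. Their signs, in $\{-1,0,1\}$, partition $Q_1$ into a bounded number of sets. One of these sets, say $X_0$, has volume at least some $m_0>0$ independent of $u$. For $t>0$ and $i=1,\dots,D$, set
\[
X_i=\{r:\ r+[0,t]e_i\subset X_{i-1}\}.
\]
These sets belong to definable families with parameters $(u,t)$. Each of them therefore meets every axis-parallel line in at most $b$ intervals, with $b$ independent of $u$ and $t$. By Fubini's theorem, $X_{i-1}\setminus X_i$ has volume at most $2^{D-1}bt$. For a small $t$ independent of $u$, the set $X_D$ is not empty, so $X_0$ contains a cube of side $t$. If $J\ge4/t$, it contains a cube $E$ of the $J$-grid. Each $F_\alpha$ has constant sign on $E$, whence
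\[
\int\sum_{|\alpha|\le N}|F_\alpha|\,w_E=\sum_{|\alpha|\le N}\Big|\int F_\alpha w_E\Big| .
\]
At some $r\in E$, the sum $\sum|F_\alpha(r)|$ is at most this average. There are at most $(N+1)^D$ indices $\alpha$, and (c) follows.\qed

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Fix a real even function $\hat G$, supported in $Q_1$ and equal to $1$ near $0$, with $|\hat G|\le1$ and $|\partial^\beta\hat G|\le C^{|\beta|+1}(|\beta|!)^2$ for all $\beta$. Such Gevrey cutoffs are standard. Its inverse Fourier transform $G$ has integral $1$ and vanishing moments of every positive order. Integration by parts gives $\int|G(z)|\,|z|_1^N\dd z\le A$.

Let $b=\psi_j*\Omega^DG(\Omega\,\cdot)$. Taylor's formula of order $N$, applied to each $\partial^\beta\psi_j$ with $|\beta|\le K$, gives
\begin{equation}\label{eq:band}
\|\psi_j-b\|_K\le A\Omega^{-N}\|\psi\|_{K+N}\le A\Omega^{-N}.
\end{equation}
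The spectrum of $b$ lies in $Q_\Omega$ and $\int|\hat b|\le\int|\hat\psi|\le A$. Hence $|\partial^\gamma b|\le A\Omega^{|\gamma|}$ for all $\gamma$.

Let $q_{j,\psi}$ be the Taylor polynomial of $b$ at the origin, of degree $n_0$. Take $|\beta|\le K$ and put $l=n_0+1-|\beta|$. Then $l\ge n_0/2$, so that $3\mathrm eDR\Omega/l\le6\mathrm e/45<\mathrm e^{-1}$. On $Q_{3R}$ we obtain
\[
|\partial^\beta(b-q_{j,\psi})|\le A\Omega^{|\beta|}\frac{(3DR\Omega)^l}{l!}
\le A\Omega^K\mathrm e^{-n_0/2}\le A\Omega^K\mathrm e^{-\Omega}\mathrm e^{-R}\le A\Omega^{-N}R^{-D}.
\]
In the last step we used $\Omega^{K+N}\mathrm e^{-\Omega}\le(K+N)!$.

The function $\chi_*=\sum_{|i|_\infty\le2R+1}\chi_i$ equals $1$ on $Q_{2R}$ and is supported in $Q_{3R}$. Its derivatives of order at most $K$ are bounded by $A$. Therefore $\|\chi_*(b-q_{j,\psi})\|_K\le A\Omega^{-N}$. For $u$ supported in $Q_{2R}$,
\[
\ip u{\psi_j-q_{j,\psi}}=\ip u{\psi_j-b}+\ip u{\chi_*(b-q_{j,\psi})},
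\]
and the first claim follows. The bounds on $q_{j,\psi}$ follow from $\int|b|\le A$, $|b|\le A$ and the estimate on $b-q_{j,\psi}$.\qed

\section{Proof of Lemma \ref{lem:fem}}\label{app:fem}

Put $\kappa_1=6\kappa$. In the variable $y$, every simplex has diameter at most $\kappa_1$ and contains a ball of radius $1/\kappa_1$. Let $\mathcal T,\mathcal T'$ be the meshes of $f,g$, and let $\lambda_a,\lambda'_a$ be their hat functions, indexed by the vertices. These are $(\kappa_1/2)$-Lipschitz on the convex set $(j+Q_3)\cap Q_R$. Let $\omega$ be the supremum on the right side of the lemma, and set
\[
\gamma=2^{-K-2},\qquad\eta=\frac\gamma{D\kappa_1^2},\qquad\varrho(z)=1-|z-j|_\infty .
\]
Fix $z\in Q_R$ with $\varrho(z)>0$, and let $s=\varrho(z)/2$. We write $B(z,s)$ for the closed Euclidean ball. We shall prove that
\begin{equation}\label{eq:pointwise}
|u(z)|\le Cs^{-K}\omega+2\gamma\sup_{B(z,s)}|u| .
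\end{equation}

\emph{Step 1: a scale at which both meshes are conical.}
At most $2D+2$ of the numbers $\lambda_a(z),\lambda'_a(z)$ are nonzero. Hence there is $\tau=s\eta^i$, with $1\le i\le2D+3$, such that none of them lies in $(\eta\tau,\tau]$. Let $S=\{a:\lambda_a(z)>\tau\}$. This set is not empty, since $\tau<1/(D+1)$. Put
\[
v=\frac{\sum_{a\in S}\lambda_a(z)\,a}{\sum_{a\in S}\lambda_a(z)},\qquad\rho=\frac\tau{\kappa_1},\qquad B=B(z,\rho)\cap Q_R .
\]
Then $cs\le\rho\le s$. Since $z-v=\sum_{a\notin S}\lambda_a(z)(a-v)$, we have $|z-v|\le D\eta\tau\kappa_1=\gamma\rho$.

For $a\in S$, the function $\lambda_a$ is positive on $B$. Hence every simplex of $\mathcal T$ that meets $B$ contains $S$, and so contains $v$. The same is true of every facet of $Q_R$ that meets $B$, because a point of such a facet is a convex combination of points of $Q_R$ with positive weights on $S$.

The mesh $\mathcal T'$ gives a point $v'$ with the same properties. Let $w=v-v'$. Inside $B(z,\rho)$, the cube $Q_R$ coincides with the intersection of the half-spaces associated with the facets that meet $B$. This intersection is invariant under translation by $\pm w$ and under dilations centered at $v$.

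\emph{Step 2: the two vertices can be aligned.}
Let $T'\in\mathcal T'$ meet $B$. The simplex $v'+\frac\rho{2\kappa_1}(T'-v')$ lies in $T'\cap B$ and has volume at least $c\rho^D$. It is covered by at most $C$ simplices of $\mathcal T$. For one of them, say $T$, the convex set $T\cap T'\cap B$ has volume at least $c\rho^D$ and diameter at most $2\rho$. It therefore contains a ball of radius $c\rho$.

On this ball $u=\ell_T-\ell'_{T'}$, where $\ell_T$ and $\ell'_{T'}$ are the affine pieces of $f$ and $g$. The value at $v$ of an affine function is reproduced by a test function $\varphi$ supported in the ball, with $\|\varphi\|_K\le Cs^{-K}$. Hence $|\ell_T(v)-\ell'_{T'}(v)|\le Cs^{-K}\omega$. Now $\ell_T(v)=f(v)$ and $\ell'_{T'}(v')=g(v')$. With $b=f(v)-g(v')$, we conclude that
\[
|\nabla\ell'_{T'}\cdot w-b|\le Cs^{-K}\omega\qquad\text{for every }T'\in\mathcal T'\text{ that meets }B .
\]
Let $y\in B(v,\rho/2)\cap Q_R$. By Step 1, the segment $[y-w,y]$ lies in $B$. Integrating along it gives $|g(y)-g(y-w)-b|\le Cs^{-K}\omega$. Consequently, the function
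\[
U(y)=\big(f(y)-f(v)\big)-\big(g(y-w)-g(v')\big)
\]
satisfies $|U-u|\le Cs^{-K}\omega$ on $B(v,\rho/2)\cap Q_R$.

\emph{Step 3: homogeneity.}
For such $y$, the function $f$ is affine on $[v,y]$ and $g$ is affine on $[v',y-w]$. Thus $U(v+t(y-v))=tU(y)$ for $0\le t\le1$. The point $y=v+(z-v)/(2\gamma)$ belongs to $B(v,\rho/2)\cap Q_R$ by Step 1, so $U(z)=2\gamma U(y)$. Replacing $U$ by $u$ on both sides proves \eqref{eq:pointwise}.

\emph{Step 4: absorption.}
Let $W=\sup_{j+Q_1}\varrho^K|u|$, which is finite. On $B(z,s)$ we have $\varrho\ge\varrho(z)/2$. Multiplying \eqref{eq:pointwise} by $\varrho(z)^K$ gives
\[
W\le C\omega+2^{K+1}\gamma W=C\omega+\tfrac12W .
\]
Since $\varrho\ge1/4$ on $j+Q_{3/4}$, the lemma follows.\qed

\end{document}
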